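# The Approximability of Egalitarian Welfare under Friends Appreciation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum egalitarian welfare in hedonic games with *Friends Appreciation* (FA) preferences, where each of $n$ agents values a friend at $1$ and an enemy at $-1/n$. Elkind, Flammini and Varricchio gave an $n/2$-approximation, and ratios of $2-\Theta(1/n)$ when all agents have at least two friends or friendship is symmetric. They asked whether a constant ratio is always achievable. We show that it is not, unless $\mathsf P=\mathsf{NP}$: for every fixed $\epsilon>0$, approximation within $n^{1-\epsilon}$ is NP-hard, even with at most three friends per agent. On the other hand, ratio $n/k$ is achievable in time $n^{O(k)}$ for $k\le n/2$. If the minimum number of friends is a fixed $f\ge2$, then $f/(f-1)$ is the best constant ratio achievable in polynomial time unless $\mathsf P=\mathsf{NP}$, even for symmetric instances. For symmetric instances in which the minimum number of friends is one, we improve the polynomial-time ratio from $2-\Theta(1/n)$ to $1+O(1/\log n)$. The order of this error term is optimal under the Exponential Time Hypothesis.

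## 1 Introduction

A hedonic game asks for a division of agents into coalitions when each agent cares only about who is in her own coalition [8]. In Friends and Enemies Games [7], an agent describes her preferences simply by naming her friends. Under *Friends Appreciation* (FA), she first wants as many friends as possible, and then as few enemies as possible.

The *egalitarian welfare* of a partition is the utility of its worst-off agent. Elkind, Flammini and Varricchio [9] began the study of this objective for FA games. They proved that maximizing it is NP-hard and gave a polynomial-time $n/2$-approximation. They obtained ratios slightly below $2$ when everybody has at least two friends, when friendship is symmetric, and when agents evaluate a lottery by expected utility. They left open whether the general problem has a constant-factor approximation, and their lower bound does not exclude any constant ratio above $1$.

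### 1.1 Our Contribution

We answer this question and determine the approximability of the two deterministic special cases. In the table, $f_{\min}$ is the minimum number of friends of an agent, $\epsilon>0$ is any constant, and ETH is the Exponential Time Hypothesis. The last column lists ratios that no polynomial-time algorithm achieves, assuming $\mathsf P\neq\mathsf{NP}$ or, where indicated, ETH.

| Instances | Ratio from [9] | New algorithm | Excluded ratios |
|---|---|---|---|
| Arbitrary | $n/2$ | $n/k$ in time $n^{O(k)}$, for $k\le n/2$ (Thm. 2) | $n^{1-\epsilon}$; $o(n/\log n)$ under ETH (Thm. 1) |
| Fixed $f_{\min}=f\ge2$, symmetric or not | $\frac f{f-1}-\Theta(\frac1n)$ | | $\frac f{f-1}-n^{\epsilon-1}$ (Thm. 3) |
| Symmetric, $f_{\min}=1$ | $2-\frac4{n+2}$ | $1+O(\frac1{\log n})$ in polynomial time (Thm. 6) | $1+o(\frac1{\log n})$ under ETH (Thm. 5) |

The bound in the second row is stated in [9] as $2-\frac6{n+3}$; the proof given there yields the dependence on $f$.

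For arbitrary instances and fixed $0<\epsilon<1$, ratio $n^{1-\epsilon}$ is achievable in time $2^{O(n^\epsilon\log n)}$, but under ETH not in time $2^{o(n^\epsilon)}$. For symmetric instances, agents with a single friend make approximation easier: the case $f_{\min}=1$ has an approximation scheme, while the case $f_{\min}=2$ is NP-hard to approximate within any constant below $2$.

Our lower bounds concern the welfare of a single partition. For the minimum expected utility in a lottery, we obtain ratio $1+1/f_{\min}\le 3/2$ whenever $f_{\min}\ge2$ (Theorem 4).

### 1.2 Related Work

Aziz, Brandt and Seedig [2] proved that maximizing egalitarian welfare is strongly NP-hard in additively separable hedonic games. Aziz et al. [3] gave a $3$-approximation for simple symmetric fractional hedonic games. For FA games, utilitarian welfare has a constant-factor approximation [10], and Pagano and Schlenga [15] recently studied Nash welfare. To our knowledge, the bounds of [9] are the best previous ones for our problem.

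Our reductions are related to degree-constrained partition problems. Bang-Jensen and Christiansen [5] showed that it is NP-complete to decide whether a digraph splits into two parts of minimum out-degree at least $1$ and at least $2$. Bang-Jensen and Bessy [4] classified the undirected analogues. As in that line of work, we encode a truth assignment by the sides of a partition. To obtain a welfare gap, we add a large set of agents that every good partition must keep together, however many coalitions it has.

Bang-Jensen, Cohen and Havet [6] classified bipartition problems with fixed lower bounds on the part sizes, including the one used in Section 3.2. We need an explicit dependence on the size bound, which we derive from results of McCuaig [14] and of Fortune, Hopcroft and Wyllie [11]. Our approximation scheme uses the deficiency argument behind the star-factor theorem of Las Vergnas [13] and of Amahashi and Kano [1]. Like the symmetric algorithm of [9], it balances stars by $b$-matching.

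## 2 Model and Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are to base $2$.

### 2.1 Friends Appreciation Games

An instance has a set $\mathcal N$ of $n$ agents. Agent $i$ has a set of friends $F_i\subseteq\mathcal N\setminus\{i\}$, and all remaining agents other than $i$ are her enemies. The *friendship graph* $G^f$ has an arc $(i,j)$ whenever $j\in F_i$. An instance is *symmetric* if all friendships are mutual; we then describe it by an undirected graph.

We use the utilities of [9]. If $i\in C$ and $d=|F_i\cap C|$, then
$$u_i(C)=d-\frac{|C|-1-d}{n}.\tag{1}$$
Let $f_{\min}=\min_i|F_i|$. If $f_{\min}=0$, the partition into singletons is optimal, so we assume $f_{\min}\ge1$.

### 2.2 Egalitarian Welfare and Tight Coalitions

For a partition $\pi$, let $\pi(i)$ be the coalition of agent $i$, and let $\mathsf{ESW}(\pi)=\min_i u_i(\pi(i))$. The problem maxESW asks for a partition maximizing this value, and $\mathsf{opt}$ denotes the maximum. An algorithm has *ratio* $\rho$ if its output satisfies $\mathsf{ESW}(\pi)\ge\mathsf{opt}/\rho$. Our lower bounds apply even if the ratio is required only for sufficiently large $n$.

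For a nonempty set $C$ of agents, put $\delta(C)=\min_{i\in C}|F_i\cap C|$. We call $C$ *tight* if $\delta(C)=f_{\min}$ and *slack* if $\delta(C)>f_{\min}$. A partition is *feasible* if each of its coalitions is tight or slack.

In a feasible partition, an agent with exactly $f_{\min}$ friends lies in a tight coalition together with all her friends. So every feasible $\pi$ has a tight coalition. Let $s(\pi)$ be the size of its largest tight coalition, and let $s^*$ be the minimum of $s(\pi)$ over feasible partitions.

**Lemma 1.** *Let $f=f_{\min}$. Every optimal partition is feasible, and every feasible partition satisfies*
$$\mathsf{ESW}(\pi)=f-\frac{s(\pi)-f-1}{n}\in(f-1,f].$$

*Proof.* Expression (1) increases with $d$. Hence the least utility in a tight coalition $C$ is $f-(|C|-f-1)/n$, which lies in $(f-1,f]$. In a slack coalition all utilities exceed $f$, because an agent has fewer than $n$ enemies. This proves the formula. An infeasible partition gives some agent utility at most $f-1$, so it is worse than the feasible partition $\{\mathcal N\}$. ∎

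The task is therefore to keep tight coalitions small. Slack coalitions may have any size.

### 2.3 Complexity Assumptions

All our reductions start from the following NP-complete problem.

> **Bounded 3-SAT**
>
> *Input:* A CNF formula $\varphi$ with variables $x_1,\dots,x_N$ and $M\ge1$ clauses. Each clause has between one and three distinct literals, and each literal occurs in at most two clauses.
>
> *Question:* Is $\varphi$ satisfiable?

We write $m=N+M$. The standard reduction from 3-SAT replaces the occurrences of a variable by copies linked in a cycle of implications [16], and has linear size. By the sparsification lemma [12], ETH therefore implies that, for some $\gamma_0>0$, Bounded 3-SAT cannot be decided in time $O(2^{\gamma_0m})$.

## 3 General Instances

### 3.1 Hardness of Approximation

**Theorem 1.** *Fix $0<\epsilon<1$. Under FA, the following hold for maxESW even if each agent has at most three friends.*

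1. *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm has ratio $n^{1-\epsilon}$.*
2. *Under ETH, no algorithm with running time $2^{o(n^\epsilon)}$ has ratio $n^{1-\epsilon}$.*
3. *Under ETH, no polynomial-time algorithm has ratio $o(n/\log n)$.*

The reduction forces almost all agents into one coalition. This coalition can be made slack exactly when the formula is satisfiable.

*Proof.* Take a formula $\varphi$ and any $n\ge8m$. Create agents $a,b$, agents $g_i,c_i,x_i,\bar x_i$ for $i\in[N]$, and agents $p_j,q_j$ for $j\in[M]$. These are $4N+2M+2\le4m$ agents. Add a set $H$ of further agents to bring the total to $n$. With the convention $g_{N+1}=a$, the friendships are as follows.

| Agent | Friends |
|---|---|
| $h\in H$ | $a,\ b$ |
| $a$ | $b,\ g_1$ |
| $b$ | $a,\ g_1$ |
| $g_i$ | $c_i,\ g_{i+1}$ |
| $c_i$ | $a,\ x_i,\ \bar x_i$ |
| $x_i$ and $\bar x_i$ | $a,\ b,\ q_1$ |
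| $p_j$ | the literals of clause $j$ |
| $q_j$ | $p_j$ |

Here $f_{\min}=1$, so $\mathsf{opt}=(n+2-s^*)/n$ by Lemma 1.

Suppose that $\varphi$ has a satisfying assignment. Let $A$ consist of the true literals and all agents $p_j,q_j$, and let $B=\mathcal N\setminus A$. Every member of $A$ has a friend in $A$. Every member of $B$ has two friends in $B$; for $c_i$, these are $a$ and the false literal of variable $i$. Thus $B$ is slack and $s^*\le|A|\le4m$. It follows that $\mathsf{opt}\ge1/2$.

Now suppose that $\varphi$ is unsatisfiable, and consider any feasible partition. Agents $a$ and $b$ share a coalition $B$, since otherwise both would need $g_1$. Feasibility then gives $H\subseteq B$. We claim that $B$ is tight.

Assume instead that $B$ is slack. An agent of $B$ with exactly two friends then has both of them in $B$. Applying this to $a,g_1,\dots,g_N$ in turn shows that every $c_i$ lies in $B$. As $c_i$ needs two friends in $B$, at least one of $x_i,\bar x_i$ lies in $B$. So some assignment makes all literals outside $B$ true.

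Each $q_j$ has only one friend, and hence lies in a tight coalition with $p_j$. This coalition differs from $B$ and contains a friend of $p_j$. Thus every clause has a literal outside $B$, and the assignment satisfies $\varphi$, a contradiction.

Consequently $s^*\ge|H|+2\ge n-4m+2$, and $\mathsf{opt}\le4m/n$. Any algorithm with ratio below $n/(8m)$ therefore decides $\varphi$: its output has welfare above $4m/n$ if and only if $\varphi$ is satisfiable.

For parts 1 and 2, choose $n=\lceil(9m)^{1/\epsilon}\rceil$. Then $n$ is polynomial in $m$, we have $n^\epsilon=O(m)$, and $n^{1-\epsilon}\le n/(9m)$.

For part 3, fix $\gamma>0$ and choose $n=\lceil2^{\gamma m}\rceil$. For large $m$ we have $n\ge8m$, and a ratio of $o(n/\log n)$ is below $n/(8m)$. A polynomial-time algorithm with this ratio would decide $\varphi$ in time $2^{O(\gamma m)}$, where the constant in the exponent does not depend on $\gamma$. For small $\gamma$, this contradicts ETH. ∎

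### 3.2 Trading Time for Approximation

The next theorem improves the ratio $n/2$ by any constant factor in polynomial time. With $k=\lceil n^\epsilon\rceil$, it also matches part 2 of Theorem 1 up to a logarithmic factor in the exponent.

**Theorem 2.** *Under FA, given an instance and an integer $1\le k\le n/2$, an $(n/k)$-approximation to maxESW can be computed in time $n^{O(k)}$.*

Call a nonempty set $C$ *viable* if $\delta(C)\ge1$. A *$k$-pair* consists of two disjoint viable sets, each with at least $k$ agents. Unions of viable sets are viable. The largest viable subset of a given set, if there is one, is found by repeatedly deleting agents with no remaining friend.

We use two published results. Cycles and paths are directed, and disjoint means vertex-disjoint.

- **McCuaig [14].** In polynomial time, one can find two disjoint cycles in a digraph or determine that none exist. In the latter case, some set of at most three vertices meets all cycles.
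- **Fortune, Hopcroft and Wyllie [11].** Given an acyclic digraph on $n$ vertices and $p$ pairs of terminals, one can find disjoint paths joining the pairs, or determine that none exist, in time $n^{O(p)}$.

**Lemma 2.** *In time $n^{O(k)}$, one can find a $k$-pair or determine that none exists.*

*Proof.* Call a cycle of $G^f$ *long* if it has at least $k$ vertices, and *short* otherwise. We first show that every viable set of size at least $k$ contains a long cycle or a viable set of size in $[k,2k)$.

Take an inclusion-minimal viable subset $S$ of size at least $k$, and suppose that $|S|>k$. Let each member point to one friend in $S$. Every member is pointed to, as otherwise she could be deleted. The pointers thus partition $S$ into cycles. If all are short, collecting them one at a time produces a viable set of size in $[k,2k)$.

**Stage 1.** For every viable $T$ with $k\le|T|<2k$, test whether $\mathcal N\setminus T$ has a viable subset of size at least $k$. If so, we have a $k$-pair. If all tests fail, then by the preceding claim a $k$-pair exists if and only if there are two disjoint long cycles.

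**Stage 2.** Start with $R=\emptyset$. While $G^f-R$ has two disjoint cycles, find such a pair. If both are long, return them. Otherwise, add the vertices of a short one to $R$.

We always have $|R|<3k$. Indeed, if $|R|\ge3k$, some of the collected cycles would form a set of size in $[k,2k)$ and the others a set of size above $k$, so Stage 1 would have succeeded. When the loop ends, exhaustive search finds at most three vertices meeting all cycles of $G^f-R$. Together with $R$, they form a set $W$ of at most $3k+2$ vertices meeting all cycles of $G^f$.

**Stage 3.** Suppose that two disjoint long cycles exist. On each of them, mark the vertices of $W$, and then further vertices until at least $k$ are marked. This marks $O(k)$ vertices. We can therefore try all $n^{O(k)}$ candidates for the two disjoint cyclic sequences of marked vertices, each of length at least $k$.

For each candidate, delete the unmarked vertices of $W$. Split every marked vertex into a source carrying its outgoing arcs and a sink carrying its incoming arcs. The resulting digraph is acyclic. Search for disjoint paths from the source of each marked vertex to the sink of its successor. Any solution gives two disjoint long cycles, and the correct candidate has a solution. ∎

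*Proof of Theorem 2.* If $f_{\min}\ge2$, the partition $\{\mathcal N\}$ has ratio at most $2\le n/k$ by Lemma 1. If $n<3k$, we can try all partitions. So assume that $f_{\min}=1$ and $n\ge3k$, and apply Lemma 2.

Suppose that it finds a $k$-pair $X,Y$. While some agent outside $X\cup Y$ has a friend in $X$, add her to $X$. At the end $X$ is viable. So is $\mathcal N\setminus X$: members of $Y$ have friends in $Y$, and each other member has a friend but none in $X$. Both sets have at most $n-k$ agents. By Lemma 1, this bipartition has welfare at least $(k+2)/n$, while $\mathsf{opt}\le1$.

Suppose that there is no $k$-pair, and let $\pi$ be feasible. No union of coalitions of $\pi$ has size in $[k,n-k]$, since it would form a $k$-pair with its complement. If all coalitions had fewer than $k$ agents, some union would have size in $[k,2k)\subseteq[k,n-k]$. Hence one coalition has more than $n-k$ agents. There are $n^{O(k)}$ partitions with this property, and trying all of them gives an optimal one. ∎

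## 4 Instances with at Least Two Friends per Agent

### 4.1 Hardness of Approximation

If $f_{\min}=f\ge2$, then by Lemma 1 the partition $\{\mathcal N\}$ has ratio at most
$$\frac{f}{f-1+(f+1)/n}=\frac f{f-1}-\Theta\!\left(\frac1n\right).$$
This is the guarantee obtained in [9]. We show that even its lower-order term is close to optimal.

**Theorem 3.** *Fix an integer $f\ge2$ and $0<\epsilon<1$. Under FA, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm for maxESW has ratio $\frac f{f-1}-n^{\epsilon-1}$ on symmetric instances with $f_{\min}=f$.*

*Proof.* Given $\varphi$, create sets $Y=\{y_0,\dots,y_f\}$ and $Z=\{z_0,\dots,z_f\}$, agents $w_i,c_i,x_i,\bar x_i$ for $i\in[N]$, and agents $p_j,q_j$ for $j\in[M]$. Their number is $m_0=4N+2M+2f+2$. Put $n=\lceil(6m_0)^{1/\epsilon}\rceil$ and $\eta=m_0/n$. Add a set $H$ of $n-m_0\ge f+1$ agents.

Write $Y_r=\{y_1,\dots,y_r\}$ and $Z_r=\{z_1,\dots,z_r\}$, with $Y_0=\emptyset$. The undirected friendship graph has exactly the following edges.

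- The set $Y$ is a clique, and each agent of $H$ is joined to all of $Z$.
- Each literal is joined to all of $Z\cup Y_f$.
- Agent $w_i$ is joined to $Z_f\cup\{c_i\}$. Agent $c_i$ is also joined to $Z_{f-1}\cup\{x_i,\bar x_i\}$.
- Agent $q_j$ is joined to $Y_{f-1}\cup\{p_j\}$. Agent $p_j$ is also joined to $Y_{f-2}$ and to the literals of clause $j$.

Everyone has at least $f$ friends, and $q_j$ has exactly $f$. Hence $f_{\min}=f$.

Suppose that $\varphi$ has a satisfying assignment. Let $A$ consist of $Y$, the true literals, and all agents $p_j,q_j$. Then $\delta(A)\ge f$; in particular, $p_j$ has $q_j$, the set $Y_{f-2}$ and a true literal. Also $\delta(\mathcal N\setminus A)\ge f+1$; in particular, $c_i$ has $w_i$, the set $Z_{f-1}$ and a false literal. Thus $s^*\le m_0$ and $\mathsf{opt}\ge f-\eta$.

Suppose that $\varphi$ is unsatisfiable, and take a feasible partition. The coalition of any agent of $H$ contains at least $f$ members of $Z$. Since $2f>f+1=|Z|$, only one coalition can do so. Thus one coalition $B$ contains all of $H$.

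Assume that $B$ is slack. Then $Z\subseteq B$. Agent $w_i$ has just one friend outside $Z$ and needs $f\ge2$ friends, so $w_i\in B$. As $B$ is slack, it contains all $f+1$ friends of $w_i$, including $c_i$. Only $f$ friends of $c_i$ are not literals, so $B$ contains $x_i$ or $\bar x_i$.

On the other hand, $q_j$ lies in a tight coalition with $p_j$. Only $f-1$ friends of $p_j$ are not literals, so this coalition contains a literal of clause $j$. Making all literals outside $B$ true therefore satisfies $\varphi$, a contradiction.

Hence $B$ is tight, so $s^*\ge n-m_0$ and
$$\mathsf{opt}\le f-1+\frac{m_0+f+1}n\le f-1+2\eta.$$
The ratio between the bounds in the two cases is
$$\frac{f-\eta}{f-1+2\eta}=\frac f{f-1}-\frac{(3f-1)\eta}{(f-1)(f-1+2\eta)}\ge\frac f{f-1}-5\eta>\frac f{f-1}-n^{\epsilon-1}.$$
An algorithm with the stated ratio would thus decide $\varphi$ in polynomial time. ∎

Taking $f=2$ shows that, unless $\mathsf P=\mathsf{NP}$, the constant $2$ is optimal in both deterministic constant-factor results of [9].

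### 4.2 Randomized Approximation

A lottery can beat this threshold in terms of expected utility. We adapt the two-partition lottery of [9], replacing the agents with one friend by the agents with $f_{\min}$ friends.

**Theorem 4.** *Under FA, if $f=f_{\min}\ge2$, one can compute in polynomial time a lottery over partitions that gives every agent expected utility at least $\frac f{f+1}\mathsf{opt}$.*

*Proof.* Keep only the arcs of $G^f$ that leave agents with exactly $f$ friends. Let $\pi'$ consist of the weakly connected components of this graph. Each non-singleton component lies within a tight coalition of an optimal partition, so every coalition of $\pi'$ has at most $s^*$ members.

An agent with exactly $f$ friends gets at least $\mathsf{opt}$ in $\pi'$, and at least $f-1$ in $\{\mathcal N\}$. Any other agent gets at least $-(s^*-1)/n=\mathsf{opt}-f-f/n$ in $\pi'$, and at least $f+1/n$ in $\{\mathcal N\}$.

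Choose $\pi'$ with probability $1/(f+1)$, and $\{\mathcal N\}$ otherwise. Both kinds of agents have expected utility at least $(f(f-1)+\mathsf{opt})/(f+1)$. Since $f\ge\mathsf{opt}$, this is at least $\frac f{f+1}\mathsf{opt}$. ∎

## 5 Symmetric Instances with a Single-Friend Agent

Throughout this section, instances are symmetric and $f_{\min}=1$. Lemma 1 then reads $\mathsf{ESW}(\pi)=1-(s(\pi)-2)/n$.

### 5.1 Hardness of Approximation

**Theorem 5.** *Under FA, the following hold for maxESW on symmetric instances with $f_{\min}=1$.*

1. *Unless $\mathsf P=\mathsf{NP}$, no algorithm, given $\epsilon$, attains welfare $(1-\epsilon)\mathsf{opt}$ in time polynomial in $n$ and $1/\epsilon$.*
2. *Under ETH, no algorithm, given $\epsilon$, attains welfare $(1-\epsilon)\mathsf{opt}$ in time $2^{o(1/\epsilon)}n^{O(1)}$.*
3. *Under ETH, no polynomial-time algorithm has ratio $1+o(1/\log n)$.*

*Proof.* Take a formula $\varphi$ and an integer $t\ge2$.

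- For each variable, create agents $x_i,\bar x_i,w_i$ and a set $D_i$ of $9t$ agents. Join each member of $D_i$ to these three agents.
- For each clause, create agents $p_j,q_j$ and sets $P_{j,1},P_{j,2},P_{j,3}$ of $t$ agents each. Join $p_j$ to $q_j$ and to all members of these sets. If the clause has an $r$-th literal, join that literal to all of $P_{j,r}$.

Then $f_{\min}=1$ and $t\le n\le12mt$.

Suppose that $\varphi$ has a satisfying assignment. In each clause, select the set $P_{j,r}$ of one true literal. Put $p_j$ and $q_j$ in a coalition with the two unselected sets. Put the true literal of variable $i$ in a coalition with one member of $D_i$ and with the selected sets joined to that literal, of which there are at most two. Each of these coalitions has a spanning star and between $2$ and $2t+2$ agents. The false literal, $w_i$ and the rest of $D_i$ form a slack coalition. Hence $s^*\le2t+2$.

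Conversely, suppose that a feasible $\pi$ has $s(\pi)\le3t$. Let $U$ be the union of its slack coalitions. Any agent with at most one friend in $U$ lies in a tight coalition. In particular, $q_j$ and $p_j$ lie outside $U$, and therefore so do all members of $P_{j,1}\cup P_{j,2}\cup P_{j,3}$. If all literals of clause $j$ were in $U$, these $3t$ agents would have to share the tight coalition of $p_j$, which would be too large. So every clause has a literal outside $U$.

If both $x_i$ and $\bar x_i$ were outside $U$, each member of $D_i$ would lie in a tight coalition with one of $x_i,\bar x_i,w_i$. One such coalition would have at least $3t+1$ agents, which is again too large. So we can make all literals outside $U$ true, and $\varphi$ is satisfiable.

Thus $\mathsf{opt}\ge1-2t/n$ if $\varphi$ is satisfiable, and $\mathsf{opt}\le1-(3t-1)/n$ otherwise. These bounds differ by $(t-1)/n\ge1/(24m)$. As $\mathsf{opt}\le1$, attaining $(1-\epsilon)\mathsf{opt}$ for any $\epsilon<1/(24m)$ decides $\varphi$.

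Parts 1 and 2 follow by choosing $t=2$ and $\epsilon=1/(25m)$. For part 3, fix $\gamma>0$ and choose $t=\lceil2^{\gamma m}\rceil$. Then $\log n\ge\gamma m$, so an error of $o(1/\log n)$ is below $1/(24m)$ for large $m$. We would decide $\varphi$ in time $2^{O(\gamma m)}$, contradicting ETH for small $\gamma$. ∎

### 5.2 A Matching Approximation Scheme

**Theorem 6.** *Under FA, given a symmetric instance with $f_{\min}=1$ and $0<\epsilon<1$, one can compute in time $2^{O(1/\epsilon)}n^{O(1)}$ a partition $\pi$ with*
$$\mathsf{ESW}(\pi)\ge\min\{\mathsf{opt},\,1-\epsilon\}\ge(1-\epsilon)\,\mathsf{opt}.$$
*In particular, ratio $1+O(1/\log n)$ is achievable in polynomial time on these instances.*

The output is exactly optimal whenever $\mathsf{opt}\le1-\epsilon$. The algorithm first identifies at most $1/\epsilon$ agents who obstruct a partition into small stars. It then guesses which of them belong to slack coalitions.

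**Lemma 3.** *Given an integer $k\ge2$, one can partition $\mathcal N$ in polynomial time into possibly empty sets $L,Z,R$ with the following properties.*

1. *All friends of agents in $L$ lie in $Z$, and $|Z|\le n/(k+1)$.*
2. *There is an injection $\mu:Z\to L$ such that $\mu(z)$ is a friend of $z$ for all $z\in Z$.*
3. *The set $R$ can be partitioned into viable sets of at most $k+2$ agents.*

*The injection and the partition of $R$ can also be found in polynomial time.*

*Proof.* For $S\subseteq\mathcal N$, put $\Gamma(S)=\bigcup_{i\in S}F_i$ and $D(S)=|S|-k|\Gamma(S)|$. Let $L$ maximize $D$, and set $Z=\Gamma(L)$ and $R=\mathcal N\setminus(L\cup Z)$.

To compute $L$, build a network with a left and a right copy of each agent. Add arcs of capacity $1$ from the source to the left copies, and arcs of capacity $k$ from the right copies to the sink. For $j\in F_i$, add an arc of infinite capacity from the left copy of $i$ to the right copy of $j$. The cheapest cut whose source side has left copies $S$ costs $n-D(S)$, so a minimum cut gives $L$.

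*Property 1.* Let $I=L\cap\Gamma(L)$. By symmetry, no agent of $L\setminus I$ has a friend in $L$. Hence $\Gamma(L\setminus I)\subseteq\Gamma(L)\setminus I$, and
$$D(L\setminus I)\ge D(L)+(k-1)|I|.$$
Maximality gives $I=\emptyset$, so $L$ and $Z$ are disjoint. Moreover, $D(L)\ge D(\emptyset)=0$ gives $|L|\ge k|Z|$, and therefore $(k+1)|Z|\le n$.

*Property 2.* For $Z'\subseteq Z$, all friends of $L\setminus\Gamma(Z')$ lie in $Z\setminus Z'$. Thus
$$D(L\setminus\Gamma(Z'))\ge D(L)-|\Gamma(Z')\cap L|+k|Z'|.$$
Maximality gives $|\Gamma(Z')\cap L|\ge k|Z'|\ge|Z'|$. By Hall's theorem, a bipartite matching computation yields $\mu$.

*Property 3.* Agents of $R$ have no friends in $L$. For $W\subseteq R$, we therefore have
$$D(L\cup W)=D(L)+|W|-k|\Gamma(W)\cap R|,$$
and so $|W|\le k|\Gamma(W)\cap R|$. By Hall's theorem, each agent of $R$ can choose a friend in $R$ so that nobody is chosen more than $k$ times. We find such choices by bipartite $b$-matching.

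The chosen edges form a graph on $R$ with all degrees between $1$ and $k+1$. Repeatedly delete an edge whose two ends both have degree at least $2$. What remains is a spanning forest of stars, each with between $2$ and $k+2$ vertices. ∎

It remains to partition $L\cup Z$. For an integer $t\ge1$, a *$t$-plan* is a triple $(Z_0,L_0,\sigma)$ with $Z_0\subseteq Z$ and $L_0\subseteq L$ such that:

- every agent of $L_0$ has at least two friends in $Z_0$;
- $\sigma$ assigns every agent of $L\setminus L_0$ to one of her friends in $Z\setminus Z_0$, and at most $t$ agents are assigned to any one agent.

A plan promises nothing to the agents of $Z$, who may rely on friends in $R$ in an optimal partition. The next lemma shows that they can be satisfied within $L\cup Z$ at no extra cost.

**Lemma 4.** *An $(s^*-1)$-plan exists. Moreover, any $t$-plan can be turned in polynomial time into a partition of $L\cup Z$ into viable coalitions, each of which is slack or has at most $t+1$ agents.*

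*Proof.* Note that $s^*\ge2$. Let $U$ be the union of the slack coalitions of an optimal partition, and put $Z_0=Z\cap U$ and $L_0=L\cap U$. All friends of agents in $L$ lie in $Z$, so each agent of $L_0$ has two friends in $Z_0$. Assign each agent of $L\setminus L_0$ to a friend in her own tight coalition. This friend lies in $Z\setminus Z_0$ and receives at most $s^*-1$ agents. This is an $(s^*-1)$-plan.

Now take any $t$-plan, and apply the following rules while possible.

- **(R1)** If $z\in Z_0$ has at most one friend in $L_0$, remove $z$ from $Z_0$. If she has such a friend, remove that friend from $L_0$ and assign her to $z$.
- **(R2)** If nobody is assigned to $z\in Z\setminus Z_0$, assign $\mu(z)$ to $z$, removing $\mu(z)$ from $L_0$ or cancelling her previous assignment.

Both rules preserve the conditions of a $t$-plan. In (R1), the agents remaining in $L_0$ are not friends of $z$, so they lose no friend in $Z_0$. Rule (R2) leaves $Z_0$ unchanged. In either rule, only $z$ can gain an assigned agent, and she ends up with at most $1\le t$.

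Rule (R1) is applied at most once to each $z$, since $Z_0$ never grows. Once (R2) has been applied to $z$, agent $\mu(z)$ stays assigned to $z$. This is because (R1) moves only members of $L_0$, and (R2) applied to $z'\neq z$ moves only $\mu(z')\ne\mu(z)$. The process thus ends after at most $2|Z|$ steps.

At the end, (R2) does not apply, so each $z\in Z\setminus Z_0$ yields a viable coalition $\{z\}\cup\sigma^{-1}(z)$ with at most $t+1$ agents. The remaining agents form $Z_0\cup L_0$. Each agent of $L_0$ has two friends in $Z_0$ by the definition of a plan. Each agent of $Z_0$ has two friends in $L_0$ because (R1) does not apply. Hence this set is empty or slack. ∎

*Proof of Theorem 6.* If $n<2/\epsilon$, dynamic programming over subsets of agents finds an optimal partition in time $3^nn^{O(1)}=2^{O(1/\epsilon)}$. Otherwise, let $k=\lfloor\epsilon n\rfloor\ge2$ and proceed in three stages.

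**Stage 1.** Apply Lemma 3 and partition $R$ as described there. We have $|Z|\le n/(k+1)<1/\epsilon$.

**Stage 2.** Find a $t$-plan with the smallest possible $t\ge1$. To do so, try every $t\in[n]$ and each of the at most $2^{1/\epsilon}$ subsets $Z_0\subseteq Z$. We may take $L_0$ to contain all agents of $L$ with two friends in $Z_0$, since adding such an agent to $L_0$ only removes an assignment. Finding $\sigma$ is then a bipartite $b$-matching problem. By Lemma 4, we obtain $t\le s^*-1$.

**Stage 3.** Use Lemma 4 to turn this plan into a partition of $L\cup Z$, and combine it with the partition of $R$.

The result $\pi$ is feasible and satisfies $s(\pi)\le\max\{s^*,k+2\}$. By Lemma 1,
$$\mathsf{ESW}(\pi)\ge\min\{\mathsf{opt},\,1-k/n\}\ge\min\{\mathsf{opt},\,1-\epsilon\}.$$
This is at least $(1-\epsilon)\mathsf{opt}$ because $\mathsf{opt}\le1$. The running time is $2^{O(1/\epsilon)}n^{O(1)}$. Choosing $\epsilon=1/(2\log n)$ gives the last assertion. ∎

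## 6 Conclusions and Future Work

Egalitarian welfare under FA has three distinct approximation regimes. General instances are NP-hard to approximate within $n^{1-\epsilon}$. For fixed $f_{\min}=f\ge2$, the threshold is $f/(f-1)$ unless $\mathsf P=\mathsf{NP}$, with or without symmetry. For symmetric instances with $f_{\min}=1$, the error achievable in polynomial time has order $1/\log n$, assuming ETH.

Two questions remain. For general instances, we achieve $n/k$ in polynomial time for every constant $k$ and exclude $o(n/\log n)$ under ETH, which leaves a logarithmic gap. For lotteries, we do not know the optimal ratio, or whether a constant below $2$ is achievable on all instances with $f_{\min}=1$.
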